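# STEADY-STATE COSTS OF DISCRETE EVENT MODELS WITH FIXED AND EXPONENTIAL DELAYS: A MOMENT THRESHOLD FOR COMPUTABILITY

Claude

*Autonomous unpublished manuscript*

We study discrete event models with finitely many modes and actions, exponential delays, any number of concurrent fixed rational delays, and a regeneration state. We ask which recurrence conditions make the long-run average cost computable from the description of the model.

If the regeneration time has moments of all orders under every strategy, then its tail is uniformly exponential and the optimal average cost can be computed to any accuracy. This condition is decidable. No fixed number of moments suffices. For each $k$, no algorithm, deterministic or randomized, approximates steady-state probabilities within a constant less than $1/2$ for all uncontrolled models whose regeneration time has a finite $k$th moment. If only the mean is finite, a steady-state probability can be an uncomputable number.

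*Key words.* Dynamic programming, generalized semi-Markov processes, simultaneous events, regeneration, computability.

**1. Introduction.** Our purpose is to find out when the steady state of a finite discrete event system can be computed. Maintenance models are a typical source of the question, since they combine random failures with inspection periods and repair times of fixed length. Their state is continuous, and the time between events is not bounded away from zero.

L'Ecuyer and Haurie [14] treated the discounted cost of such systems under a *local contraction hypothesis*. It requires one well-behaved policy and a positive cost for events that follow each other closely, and it yields an explicit rate of convergence for dynamic programming (DP). For the average cost, the usual substitute for discounting is regeneration, together with a moment condition on the regeneration time $\tau$. A finite mean gives a law of large numbers, and a finite variance gives asymptotically valid confidence intervals. For models with fixed and exponential delays, we determine which of these conditions give an algorithm with a guaranteed error.

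(i) *All moments.* Either the tail of $\tau$ is exponential, uniformly over strategies and states, or under some strategy it decays no faster than a power. A finite graph decides which case holds. In the first case the DP operator is an $n$-stage contraction and the optimal average cost is computable (Theorem 3).

(ii) *Any fixed number of moments.* Under the promise $E\tau^k<\infty$, no algorithm separates steady-state unavailability at most $\epsilon$ from unavailability at least $1-\epsilon$. This holds without control, with nine unit timers and one Poisson stream (Theorem 8).

(iii) *The first moment only.* There is an uncontrolled model with $E\tau<\infty$ whose unavailability is not a computable number (Theorem 10). A finite moment of any order above one rules this out.

The criterion in (i) concerns simultaneous events. We let the intervals between some events shrink to zero while keeping their order. Exponential tails hold exactly when no such limiting configuration can keep the system from regenerating. The same criterion decides an $n$-stage form of the local contraction hypothesis (Proposition 4).

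Without control, our models are generalized semi-Markov processes. The ergodic theory of these processes mostly assumes delays with densities [11]. Steady states can be computed when at most one fixed delay runs at a time [1], and numerical methods have been proposed for concurrent ones [15]. The closest earlier work is that of Brázdil, Krčál, Křetínský and Řehák [8]. They show that with two fixed delays the long-run frequencies need not exist, and they approximate the frequencies under a sufficient condition called single-ticking. They allow more general random delays than we do and need no regeneration state, but they do not give a necessary condition or an impossibility result.

The obstacle in (ii) and (iii) is particular to the steady state. When regeneration is certain, reachability probabilities can be approximated [7]. Earlier undecidability results for stationary distributions use unbounded queues or random walks [10], and those of [2, 13] for timed systems use players who choose the delays. Asmussen, Glynn and Thorisson [5] show that stationarity cannot be detected by observing simulated paths alone. In (ii) the algorithm is given the whole model.

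We borrow regions from Alur and Dill [3]. Closed regions were used by Puri [17] to study clock drift, and by Basset and Asarin [6] to prove a dichotomy for volumes of timed languages. The shrinking of an interval between two timers, used in §5, drives the counterexamples of [8].

The model is defined in §2 and extended to simultaneous events in §3. The positive results are proved in §4. In §5 we show how timers carry out computations, and in §6 we prove (ii) and (iii).

**2. The timer model.** A *timer model* has a finite set of *modes*, $d$ *timers*, and a Poisson process of *shocks* with rational rate $\Lambda>0$. A timer started at time $t$ expires at $t+1$, unless it is stopped or restarted earlier. An *event* is a shock or the expiry of a nonempty set of timers.

The state $x$ at an event consists of the current mode $s$, the set $F$ of expiring timers (empty for a shock), and the residual times of the other running timers. The decision maker chooses an action $a$ from a finite nonempty set $A(s,F)$ and pays a lump cost. A *reaction* is then drawn from a law $p(\cdot\,|s,F,a)$. It names a new mode, the timers to be stopped, and the timers to be started afresh. Until the next event, cost accrues at a rate that depends on the new mode. All costs and probabilities are rational.

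A *strategy* may be randomized and may depend on the whole past. The model is *uncontrolled* if each $A(s,F)$ is a singleton. Every finite generalized semi-Markov process with rational data and with fixed, exponential or phase-type delays can be put in this form. One rescales time, counts expiries in the mode, and uniformizes the exponential events.

The process starts at time $0$ in a given *regeneration state* $o$, in which no timer has positive residual time. Let $\tau$, $\nu$ and $C$ be the time, the number of stages and the cost until the next visit to $o$. The optimal average cost is

$$\bar g=\inf_\pi\ \limsup_{t\to\infty}\ \frac1t\,E_{\pi,o}[\text{cost incurred in }[0,t]].$$

In an uncontrolled model with $E\tau<\infty$, we have $\bar g=EC/E\tau$ by the renewal reward theorem [4]. If there are no lump costs, and the rate is $1$ in certain *down* modes and $0$ elsewhere, we call $\bar g$ the *unavailability*.

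A real number is *computable* if a program approximates it to any requested accuracy. It is *lower semicomputable* if a program lists rationals that increase to it. We use standard facts about computable continuous functions on a simplex [18]. They are effectively closed under arithmetic, composition, finite maxima and minima, and integration in one variable, and their maximum values are computable.

**3. Simultaneous events and traps.** At an event, group the unexpired running timers into *blocks* of equal residual time, $0<r_1<\dots<r_m<1$. The *region* of the state consists of $s$, $F$ and the ordered list of blocks. The *gaps* are

$$r_1,\quad r_2-r_1,\quad\dots,\quad 1-r_m .$$

If the event occurs at time $t$, the gaps are the lengths of the arcs into which $t,t+r_1,\dots,t+r_m$ cut the circle $\mathbb R/\mathbb Z$. Thus each region is an open simplex, and the region of $o$ is a single point. The regions that can follow a state depend only on its region and on the action. Let $L$ be the number of regions reachable from $o$.

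Let $X$ be the disjoint union of the *closed* simplices of these regions. It is compact. Points of the open simplices are called *ordinary* states. At the other points some gaps are zero, but the blocks remain distinct and ordered.

We extend the dynamics to $X$. A reaction removes timers from their blocks, deletes empty blocks, and appends the freshly started timers, if any, as a last block with residual time $1$. Let $\rho$ be the residual time of the first block after the reaction. If a shock comes within time $\rho$, it is the next event. Otherwise the first block expires, and no other block does, even one with the same residual time. A zero gap therefore produces simultaneous events that are executed in sequence, as in [14]. If no block remains, the next event is a shock.

Let $Q(\cdot\,|x,a)$ be the resulting kernel. Let $g(x,a)$ and $h(x,a)$ be the expected cost and duration of a stage. A *face* is a relatively open face of one of the simplices. It is specified by a region and the set of gaps that vanish.

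LEMMA 1. (a) *If $V$ is continuous on $X$, then $\int V\,dQ(\cdot\,|x,a)$ is continuous in $x$, and it is computable from $V$. The functions $g$ and $h$ are continuous and computable.*

(b) *The set of faces that have positive probability under $Q(\cdot\,|x,a)$ depends only on $a$ and the face of $x$, and it can be listed.*

PROOF. Fix a reaction. If no block remains, the next state does not depend on the gaps, and the mean duration is $1/\Lambda$. Otherwise the mean duration is $(1-e^{-\Lambda\rho})/\Lambda$, and the expectation of $V$ is

$$e^{-\Lambda\rho}V(x')+\int_0^\rho\Lambda e^{-\Lambda t}V(x''_t)\,dt. \tag{1}$$

Here $x'$ and $x''_t$ lie in simplices determined by the region and the reaction. The number $\rho$ and the gaps of $x'$ and $x''_t$ are affine in $t$ and the gaps of $x$. This proves (a).

An expiry always has positive probability, and each gap of $x'$ is a sum of gaps of $x$. A shock has positive probability exactly when $\rho>0$, and $\rho$ is also such a sum. For $0<t<\rho$, the first and last gaps of $x''_t$ are positive and the others are sums of gaps of $x$. This proves (b). ■

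Iterating (1) also shows that, in an uncontrolled model, every finite sequence of regions and reactions has a computable probability.

A *trap* is a nonempty family of faces, not containing $o$, such that each of its faces has an action whose successor faces all belong to the family. For example, suppose that two timers are restarted whenever they expire, and that regeneration requires a shock after the first expires and before the second does. The faces on which that interval vanishes form a trap.

The process started at $o$ visits only ordinary states. The next lemma shows that it nevertheless comes near any trap often enough to have a heavy tail.

LEMMA 2. *Let $\Phi$ be a face of a trap, and let $R$ be its region.*

(a) *There is a strategy with the following property. If $x$ is an ordinary state of $R$ in which the gaps that vanish on $\Phi$ have total length at most $\delta$, then*

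$$P_x(\tau>t)\geqslant e^{-\Lambda\delta(t+1)}\qquad(t\geqslant0). \tag{2}$$

*If no action leads out of the trap, then* (2) *holds for every strategy.*

(b) *There are a strategy and a constant $c>0$ such that $P_o(\tau>t)\geqslant c(t+1)^{-L}$ for all $t\geqslant 0$.*

PROOF. (a) Let $B\subset\mathbb R/\mathbb Z$ be the union of the arcs of $x$ that correspond to the vanishing gaps of $\Phi$. The strategy maintains a *nominal face*, initially $\Phi$, in the same region as the true state. It chooses an action that keeps the nominal face in the trap. It then updates that face according to the observed reaction and type of event. If the update is impossible, it continues arbitrarily.

We claim that, while no shock falls in $B$ modulo $1$, the update is possible and every nominally vanishing gap is an arc contained in $B$. By the proof of Lemma 1, the only impossible transition is a shock when the nominal value of $\rho$ is zero. In that case the true arc from the present time to the next expiry is a union of nominally vanishing gaps, so the shock falls in $B$. Moreover, each vanishing gap of the new nominal face is a union of vanishing gaps of the old one. The claim follows by induction.

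While the nominal face stays in the trap, the true state is not $o$. In a time interval of length $t$, the times that lie in $B$ modulo $1$ have measure at most $\delta(t+1)$. This gives (2). If no action leads out of the trap, the argument applies to any choice of actions.

(b) Fix a shortest sequence of regions, actions and reactions leading from $o$ to $R$. Realize it with shocks at times $t_1<\dots<t_\ell$, where $\ell\leqslant L$ and the fractional parts are distinct and nonzero. Let $t^*$ be the time of arrival in $R$.

Every event time is congruent modulo $1$ to one of $0,t_1,\dots,t_\ell$. These points cut the circle into $\ell+1$ *elementary arcs*. Choose a gap that is positive on $\Phi$, and an elementary arc contained in that gap at time $t^*$.

Now vary the $t_i$, keeping their integer parts and the order of their fractional parts. All comparisons among the integers and the numbers $t_i+j$, $j\in\mathbb Z$, are unchanged. Hence the same actions and reactions give the same sequence of regions, and the chosen gap still contains the chosen arc.

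For $0<\delta\leqslant1$, the vectors $(t_1,\dots,t_\ell)$ for which this arc has length at least $1-\delta$ form a set of volume $\delta^\ell/\ell!$. The density for having exactly these shocks before time $\lfloor t^*\rfloor+1$ is a positive constant. The prescribed reactions also have a fixed positive probability. So with probability at least $c'\delta^L$, where $c'>0$ does not depend on $\delta$, the process reaches a state as in (a) before returning to $o$. From there use the strategy of (a), and take $\delta=1/(t+1)$. The combined strategy does not depend on $\delta$. ■

**4. Contraction properties.** For real $z$, define the DP operator for one regeneration cycle by

$$T_z(V)(x)=\min_a\Big[g(x,a)-z\,h(x,a)+\int_{X\setminus\{o\}}V\,dQ(\cdot\,|x,a)\Big].$$

Since $o$ is isolated in $X$, this operator preserves continuity and computability. Let $n_0$ be the number of faces.

THEOREM 3. *For a timer model, the following are equivalent:*

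(a) *$E_{\pi,o}\tau^k<\infty$ for every strategy $\pi$ and every $k$;*

(b) *$E_{\pi,o}\tau^L<\infty$ for every strategy $\pi$;*

(c) *there is no trap;*

(d) *there is $\theta<1$ such that $P_{\pi,x}(\nu>n_0)\leqslant\theta$ for every $\pi$ and every $x\in X$.*

*These conditions are decidable. When they hold, $\tau$ has an exponential tail uniformly in $\pi$ and $x$, and $T_z^{n_0}$ is contracting with factor $\theta$. A single algorithm computes $\bar g$ to any accuracy for all models that satisfy them.*

PROOF. Clearly (a) implies (b), and (b) implies (c) by Lemma 2(b).

Put $w_n(x)=\sup_\pi P_{\pi,x}(\nu>n)$. Then $w_0=1$ and

$$w_{n+1}(x)=\max_a\int_{X\setminus\{o\}}w_n\,dQ(\cdot\,|x,a),$$

so each $w_n$ is continuous and computable. Let $Z_n=\{x\neq o: w_n(x)=1\}$. A state $x\ne o$ belongs to $Z_{n+1}$ exactly when $Q(Z_n|x,a)=1$ for some $a$. By Lemma 1(b), the $Z_n$ form a decreasing sequence of unions of faces, and they can be listed. The sequence is constant from index $n_0-1$ on. Its limit contains every trap, and it is itself a trap if it is nonempty. Hence (c) is decidable.

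If (c) holds, then $Z_{n_0-1}$ is empty, so $w_{n_0}<1$ everywhere. By compactness, $\max w_{n_0}<1$. This gives (d), and a rational $\theta$ can be found by approximating the maximum.

Assume (d). Then $P_{\pi,x}(\nu>n)\leqslant\theta^{\lfloor n/n_0\rfloor}$. The stage durations are dominated by independent exponential variables $\xi_i$ of rate $\Lambda$, so

$$P_{\pi,x}(\tau>t)\leqslant\theta^{\lfloor n/n_0\rfloor}+P(\xi_1+\dots+\xi_n>t).$$

Taking $n=\lfloor\Lambda t/2\rfloor$ gives a uniform exponential tail, and hence (a). We also have $|T_z^{n_0}(V_1)-T_z^{n_0}(V_2)|\leqslant w_{n_0}\|V_1-V_2\|$, which is the contraction property.

It remains to compute $\bar g$. Let $\psi(z)=\inf_\pi E_{\pi,o}(C-z\tau)$. Then

$$|\psi(z)-T_z^n(0)(o)|\leqslant\|g-zh\|\sum_{j\geqslant n}\theta^{\lfloor j/n_0\rfloor},$$

so $\psi$ is computable. Since $E_{\pi,o}\tau\geqslant(1-e^{-\Lambda})/\Lambda$, the function $\psi$ decreases at least at this rate. Its unique zero $z_*=\inf_\pi E_{\pi,o}C/E_{\pi,o}\tau$ is therefore computable.

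Repeating a nearly minimizing strategy in every cycle shows that $\bar g\leqslant z_*$. For the converse, fix any strategy. The expected number of cycles begun in $[0,t]$ is at most $1+(d+\Lambda)t$. In each of them, $C-z_*\tau$ has nonnegative conditional mean given the past, so the sum over these cycles has nonnegative mean. The lengths and absolute costs of cycles have uniformly bounded conditional second moments. Bounding the last term by the square root of the sum of squares shows that the unfinished cycle contributes $O(\sqrt t)$ in expectation. Hence $\bar g\geqslant z_*$. ■

For the total cost, one good policy suffices when events are costly, as in [14]. Let $\tilde\mu$ choose uniformly among the admissible actions, and let $V_*(x)=\inf_\pi E_{\pi,x}C$.

PROPOSITION 4. *Suppose that all cost rates are nonnegative and all lump costs are at least $\kappa>0$. Then $V_*$ is bounded on the ordinary states if and only if $\tau$ has moments of all orders under $P_{\tilde\mu,o}$. This is decidable, and when it holds $V_*$ can be computed from the model.*

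PROOF. Averaging over actions gives an uncontrolled model with the same regions. Apply Theorem 3 to it.

If it has a trap, no action leads out of that trap. By Lemma 2(a), $\inf_\pi E_{\pi,x}\tau$ is unbounded over ordinary states. So is $V_*$, because $EC\geqslant\kappa E\nu\geqslant\kappa\Lambda E\tau$.

If it has no trap, we can compute a bound $W$ on the expected cost of $\tilde\mu$ from any state. We then argue as in Lemma 3 of [14]. An optimal $n$-stage strategy satisfies $\kappa nP(\nu>n)\leqslant T_0^n(0)\leqslant W$. Continuing it with $\tilde\mu$ gives

$$0\leqslant V_*-T_0^n(0)\leqslant W^2/(\kappa n).\qquad ■$$

**5. Computing with timers.** From now on $\Lambda=1$ and $\gamma=1-e^{-1}$. One timer is restarted whenever it expires, and it divides time into *laps*.

A *window* is an initial segment $(0,t)$ of every lap. If $t<1$, it is maintained by a timer that expires at offset $t$ and is restarted at once. For the *full* window, $t=1$, that timer is off. The *size* of the window is $u=(1-e^{-t})/\gamma\in(0,1]$. With finitely many modes, an uncontrolled model can perform the following operations.

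- *Probe* a window for one lap. The probe *hits* if a shock falls in the window, which has probability $\gamma u$.
- *Shrink* a window. Probe it until it is hit, and restart its timer at the first shock inside it. The new size is $u$ times a uniform variable on $(0,1)$, independent of the past and of the number of laps used.
- *Compare* two windows, *reset* one to the full window, or *toss* a fair coin. We let each of these take one lap.

Names of windows can be exchanged by a change of mode. A window that is not operated on keeps its size exactly.

We regard a window as a *register* with value $-\log u$. Resetting sets the value to $0$. Shrinking adds an independent exponential variable of mean $1$, and we call this a *step*. A *program* is a finite flowchart of these operations. The following subroutine, SQ, has an argument register $y$ and work registers $i,j,z$.

> reset $z$ and $i$;
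> while $i<y$: { step $i$; reset $j$; while $j<y$: { step $j$; step $z$ } }.

Every call ends almost surely. It is *accurate* if $y^2/6\leqslant z\leqslant6y^2$ at the end.

LEMMA 5. *Given the past, a call with $y\geqslant1$ is inaccurate with probability at most $8/y$.*

PROOF. Each execution of a loop makes $1+\mathrm{Poisson}(y)$ passes, independently of the others. The number of steps of $z$ therefore has mean $(y+1)^2$ and variance $y(y+1)+y(y+1)^2$. It is independent of the sizes of those steps, so

$$Ez=(y+1)^2,\qquad \operatorname{Var}z=(y+1)^3+y(y+1)\leqslant2(y+1)^3.$$

By Chebyshev's inequality, $|z-Ez|\leqslant Ez/2$ except with probability at most $8/(y+1)$. This implies accuracy. ■

A *machine* has two nonnegative integer counters, initially zero, and finitely many instructions. An instruction may increment a counter, branch on whether a counter is zero and decrement it if not, branch on a fair coin, restart the machine with zero counters, or halt.

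We use two facts from [16] about deterministic machines, which have neither tosses nor restarts. Their halting problem is undecidable. There is also one such machine for which the set of $n$ such that it halts from counters $(n,0)$ is undecidable.

LEMMA 6. *From a machine and a rational $\epsilon>0$, one can construct a program with six registers that has the following property. For any initial register values and any fixed outcomes of the tosses, it follows the entire instruction sequence of the machine with probability at least $1-\epsilon$. Whether or not errors occur, each simulated instruction ends almost surely.*

PROOF. For a *base* $y\geqslant216$ and $n\geqslant0$, let

$$I_n=\big[\,6(y/6)^{2^n},\ (6y)^{2^n}/6\,\big].$$

A number in $I_n$ is said to have *level* $n$. We have $I_0=\{y\}$, and an accurate call maps level $n$ to level $n+1$. Since $6y\leqslant(y/6)^2$, the interval $I_n$ lies strictly below $I_{n+1}$. Also $\min I_n\geqslant2^ny$.

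The registers are $B,A_1,A_2,i,j,z$. To *raise* a register, call SQ on it and exchange its name with that of $z$. Counter values $c_1,c_2$ are represented by levels $\ell,\ \ell+2c_1,\ \ell+2c_2$ of $B,A_1,A_2$, for some $\ell$.

Fix an integer $N\geqslant\max(432,260/\epsilon)$. To start or restart, step $B$ $N$ times and take its value as the new base. Then store the results of two calls on $B$ in $A_1$ and $A_2$, and raise $B$. If the calls are accurate, all three registers have level $1$.

For any other instruction, first raise $B,A_1,A_2$ once each. Then proceed as follows.

- To increment $c_1$, raise $A_1$ twice.
- To test $c_1$, call SQ on $B$. Then $c_1=0$ exactly when $A_1<z$.
- To decrement $c_1$, raise $B$ and $A_2$ twice each.

The counter $c_2$ is treated in the same way. Each instruction uses at most eight calls. The simulation is exact if the first base is at least $N/2$ and all calls are accurate.

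By Chebyshev's inequality, the first base is below $N/2$ with probability at most $4/N$. Suppose it is not. While the calls are accurate, the quantity $2^\ell y$ at least doubles at each instruction. This includes restarts, since the new base is at least the old value of $B$. Number the instructions $t=0,1,\dots$, beginning with the initial start. Up to the first inaccurate call, all arguments in instruction $t$ are at least $2^tN/2$. By Lemma 5, the probability of any failure is at most

$$\frac4N+\sum_{t\geqslant0}8\cdot\frac{16}{2^tN}=\frac{260}N\leqslant\epsilon.\qquad ■$$

Let $\sigma\in\{1,2,\dots,\infty\}$ be the number of laps that a program takes to halt when started with all registers reset.

LEMMA 7. (a) *From a deterministic machine $M$ and a rational $\epsilon_0\in(0,1)$, one can construct a six-register program such that $P(\sigma<\infty)=1$ if $M$ halts, and $P(\sigma<\infty)\leqslant\epsilon_0$ otherwise.*

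(b) *There is a six-register program for which $P(\sigma<\infty)$ is not computable.*

PROOF. (a) Before each instruction of $M$, insert a toss that causes a restart on heads. Apply Lemma 6 with $\epsilon_0$. If $M$ does not halt, the program can halt only through an error.

Suppose $M$ halts after $n$ instructions. After any restart, whatever the past, the program halts before the next restart with probability at least $2^{-n}(1-\epsilon_0)$. Almost every run that does not halt restarts infinitely often. Hence the program halts almost surely.

(b) Take the machine that increments $c_1$ until a toss gives tails, and then runs the fixed machine whose halting set is undecidable. Apply Lemma 6 with $\epsilon=1/4$. Then

$$P(\sigma<\infty)=\sum_{n\geqslant0}2^{-n-1}p_n,$$

where $p_n\geqslant3/4$ if $n$ is in the halting set and $p_n\leqslant1/4$ otherwise. The $p_n$ are lower semicomputable uniformly in $n$, by summing the probabilities of finite halting paths. If the total were computable, subtracting lower approximations of the other terms would approximate each $p_n$ from above as well. This would decide the halting set. ■

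**6. Finitely many moments.** Let $\mathcal C_k$ be the class of uncontrolled timer models with at most nine timers, $\Lambda=1$, no lump costs, cost rates in $\{0,1\}$, and $E\tau^k<\infty$.

THEOREM 8. *Let $k\geqslant1$ be an integer and $\epsilon\in(0,1/2)$ a rational. From a deterministic machine $M$ one can construct a model in $\mathcal C_k$ whose unavailability is at least $1-\epsilon$ if $M$ halts, and at most $\epsilon$ otherwise.*

*Consequently, for no $\delta<1/2$ is there an algorithm that approximates the unavailability within $\delta$ on $\mathcal C_k$. This includes randomized algorithms that need only stop with such an answer with probability $2/3$.*

The computation must be cut off early to keep cycles short. A cycle in which it is seen to halt is then rare, and must be followed by a very long down period if it is to affect the steady state. These periods threaten the $k$th moment in two ways. A false halt has a fixed positive probability, and a true halt is seen under all sufficiently long cutoffs. We deal with both by requiring that repeated trials *disagree*. This singles out cutoffs near the typical running time, which we do not need to know.

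PROOF. Put $m=k+1$, $b=k+2$ and $\lambda=2bk$. Choose an integer $J$ with $2(3/4)^J\leqslant1/\lambda$. An integer $K$ and a rational $\epsilon_0$ will be fixed below. Take the program of Lemma 7(a) and two more windows, of sizes $u$ and $v$. With the lap timer, this makes nine timers.

A *trial* starts the program afresh and proceeds in pairs of laps. The first lap of a pair probes $u$. The second executes one lap of the program, or is idle if the program has halted. The trial ends with the first pair whose probe hits. The index $G$ of that pair is geometric with parameter $\gamma u$. The trial *succeeds* if $\sigma<G$, which has probability

$$f(u)=E(1-\gamma u)^\sigma, \tag{3}$$

the power being $0$ when $\sigma=\infty$. A *check* consists of $J$ trials. It is *passed* if they include both a success and a failure, which has probability

$$s(u)=1-f(u)^J-(1-f(u))^J .$$

In state $o$, the lap timer has just expired and all other timers are off. A cycle has four parts, and the model is down only in the third.

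1. Shrink a full window $m$ separate times and keep the largest result as $u$. Its density is $mu^{m-1}$.
2. Do the following $\lambda$ times. Reset $v$. While $v>u$, make a check and then shrink $v$. If any check is not passed, go at once to part 4.
3. Do the following $K$ times. Probe $u$ in successive groups of $b$ laps, until all the probes in one group hit.
4. Stop all timers except the lap timer, wait one lap, and return to $o$.

*Up time.* Given $u$, and ignoring early exits, each loop in part 2 makes $1+\mathrm{Poisson}(\log(1/u))$ passes. Each pass takes one comparison, $J$ trials and one shrinking. The numbers of probes in the trials and in the shrinking are geometric with parameter at least $\gamma u$. A geometric variable with parameter $q$ has $k$th moment at most $k!/q^k$. By Minkowski's inequality, the duration of part 2 has conditional $k$th moment at most

$$c_k\,(1+\log(1/u))^k\,u^{-k},$$

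where $c_k$ can be computed from $k$. This bound is integrable against $mu^{k}\,du$. Parts 1 and 4 have moments of all orders.

Thus the up time of a cycle has a finite $k$th moment. Its mean $U$ satisfies $1\leqslant U\leqslant H$, for an integer $H$ that can be computed from $k$ alone. Set $K=\lceil H/\epsilon\rceil$.

*Down time.* Given $u$, the checks are independent of each other and of the values of $v$. By the generating function of the Poisson law, part 3 is reached with probability

$$\big(s(u)\,u^{1-s(u)}\big)^\lambda .$$

Its duration is then $b$ times a sum of $K$ geometric variables with parameter $(\gamma u)^b$. Write $\beta=bm\gamma^{-b}\geqslant6$. Since $m-1-b=-2$, the mean down time of a cycle is

$$D=K\beta\int_0^1s(u)^\lambda\,u^{\lambda(1-s(u))-2}\,du. \tag{4}$$

The $k$th moment of the down time is at most a constant times $\int_0^1u^{k+\lambda(1-s(u))-bk}\,du$. Since $\lambda=2bk$, we obtain

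$$E\tau^k<\infty\quad\text{if } s(u)\leqslant1/2\text{ for all sufficiently small }u. \tag{5}$$

In that case the unavailability is $D/(D+U)$. Choose $\epsilon_0>0$ so that $K\beta J\epsilon_0\leqslant\epsilon$.

*Suppose $M$ does not halt.* Then $f\leqslant\epsilon_0$, so $s\leqslant J\epsilon_0\leqslant1/2$ everywhere. By (5), the model is in $\mathcal C_k$. The exponent of $u$ in (4) is positive, so $D\leqslant K\beta J\epsilon_0\leqslant\epsilon$. Since $U\geqslant1$, the unavailability is at most $\epsilon$.

*Suppose $M$ halts.* Then $\sigma<\infty$ almost surely, so $f(u)\to1$ and $s(u)\to0$ as $u\to0$. By (5), the model is again in $\mathcal C_k$.

The function $f$ is continuous, decreasing and convex, and $f(1)\leqslant1-\gamma<1/2$. Hence $f(u_*)=1/2$ for some $u_*\in(0,1)$. By convexity, $1/2\leqslant f\leqslant3/4$ on $[u_*/2,u_*]$. On this interval $1-s\leqslant1/\lambda$, and so $s^\lambda\geqslant1/4$. From (4),

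$$D\geqslant\frac{K\beta}4\int_{u_*/2}^{u_*}\frac{du}u=\frac{K\beta\log2}4\geqslant K.$$

The unavailability is therefore at least $1-H/K\geqslant1-\epsilon$.

Finally, take $\epsilon<1/2-\delta$. An approximation within $\delta$ lies above $1/2$ if $M$ halts and below $1/2$ otherwise, so it decides halting. For a randomized algorithm we use the argument of [9]. Enumerate its finite strings of random bits until the answers on one side of $1/2$ have accumulated probability greater than $1/2$. This search ends, and it finds the correct side. ■

In particular, no simulation procedure with a stopping rule attains a fixed nontrivial accuracy with confidence $2/3$ throughout $\mathcal C_k$, even if it inspects the model. Sequential rules can be asymptotically valid for each fixed model [12], but the run length that is needed cannot be computed.

The construction also shows that two features of Theorem 3 cannot be improved. Its test for all moments has no counterpart for a single moment, and its hypothesis cannot be restricted to one policy as in Proposition 4.

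COROLLARY 9. (a) *For each $k\geqslant1$, no algorithm separates $E\tau^k<\infty$ from $E\tau=\infty$ among uncontrolled timer models with $\tau<\infty$ almost surely.*

(b) *For no $\delta<1/2$ is there an algorithm that approximates $\bar g$ within $\delta$ for all timer models with cost rates in $\{0,1\}$ in which $\tau$ has an exponential tail under $\tilde\mu$.*

PROOF. (a) Let a check be passed whenever it includes a success. Every cycle still ends almost surely. If $M$ does not halt, the estimates above are unchanged. If $M$ halts, then $1-s\leqslant1/\lambda$ on all of $(0,u_*]$, and (4) gives $D=\infty$.

(b) In the model of Theorem 8, exchange the two cost rates. Allow a jump to part 4 at the end of any lap of parts 1–3. Under $\tilde\mu$, the cycle length has an exponential tail. If $M$ halts, never jumping has average cost at most $\epsilon$. Suppose $M$ does not halt. Under any strategy, at most $t+1$ cycles begin in $[0,t]$, and each spends conditional expected time at most $D\leqslant\epsilon$ in part 3. Hence $\bar g\geqslant1-\epsilon$. ■

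Theorem 8 concerns algorithms for a class of models. With only a finite mean, a single model can defeat every algorithm.

THEOREM 10. *There is a model in $\mathcal C_1$ whose unavailability is not a computable number.*

PROOF. Take the program of Lemma 7(b). Let $p=P(\sigma<\infty)$ and define $f$ by (3), so that $f(0+)=p$.

A cycle begins with part 1 for $m=2$, so $u$ has density $2u$. It continues with one modified trial. Each hit is accompanied by a fair toss, made within the same reaction, and the trial ends only with a pair whose probe hits and whose toss gives heads. Let $G$ be the index of that pair. Call the trial *good* if $\sigma<G$ and at least one of the first $\sigma$ probes hits. Given $u$, this has probability

$$E\big[(1-\gamma u/2)^\sigma-(1-\gamma u)^\sigma\big]=f(u/2)-f(u).$$

After a good trial the model goes down, and it probes $u$ in groups of two laps until both probes of a group hit. The cycle ends with part 4.

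The trial has mean duration $E[4/(\gamma u)]=8/\gamma$. So the mean up time $U$ is finite and computable. The mean down time is

$$D=\frac4{\gamma^2}\int_0^1\frac{f(u/2)-f(u)}u\,du=\frac4{\gamma^2}\Big(p\log2-\int_{1/2}^1\frac{f(u)}u\,du\Big). \tag{6}$$

To verify the second equality, note that the integral over $[\delta,1]$ equals $\int_{\delta/2}^\delta f(u)\,du/u-\int_{1/2}^1f(u)\,du/u$, and let $\delta\to0$. Thus $E\tau<\infty$.

Each $P(\sigma=j)$ is computable, uniformly in $j$. Indeed, up to null sets, both this event and its complement are effectively listed unions of finite paths. The series for $f$ converges geometrically on $[1/2,1]$, so the last integral in (6) is computable. If $\bar g=D/(D+U)$ were computable, then $D=U\bar g/(1-\bar g)$ would be computable, and by (6) so would $p$. This contradicts Lemma 7(b). ■

The order of the moment in Theorem 10 is best possible. Suppose that $E\tau^q<\infty$ in an uncontrolled model, for some $q>1$. The number of events in $(0,t]$ is at most $dt$ plus the number of shocks, so $P(\nu>n)=O(n^{-q})$. The $n$-stage truncations of $EC$ and $E\tau$ are computable and have error $O(n^{1-q})$. A program supplied with rational constants for this estimate therefore computes $\bar g$. Theorem 8 shows that such constants cannot be found from the model, and Theorem 3 shows that they can be once all moments are finite.
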